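\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\esp}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\inte}{int}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{flushleft}
{\Large \bf Trajectory noise determines the range up to scale in bearings-only tracking.}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{flushleft}
{\bf ABSTRACT.
Exact bearings of a moving target leave its range undetermined at every instant. We show that
random deviations of the target from its nominal trajectory reduce this ambiguity to a single
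constant, although their law is unknown and need not be isotropic. The deviations are centred and
have a bounded density on a bounded domain. The laws of the bearings then determine this density
and an arbitrary continuous trajectory up to one scale factor. This holds among the noises that
leave the bearings unbiased, among symmetric noises, and without either restriction when the true
noise belongs to an open dense set. We deduce a necessary and sufficient observability condition
and a consistent estimator, with no parametric motion model. The result fails for unbounded
densities.}
\end{flushleft}

\section{Introduction}

In bearings-only tracking (BOT), an observer with known continuous path $O$ measures the direction
of a target with unknown path $S$. Every path $O(t)+\lambda(t)\{S(t)-O(t)\}$, where $\lambda$ is a
positive function, has the same bearings as $S$. The usual remedy is to restrict $S$ to a
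parametric family and to choose manoeuvres of the observer that rule out all such functions except
$\lambda=1$, see \cite{nardone}, \cite{fogel}, \cite{jauffret}. Gassiat and Landelle \cite{GL} let
the target deviate at random from its nominal path, through the model
\begin{equation}
\label{eq:model}
\left\{
\begin{array}{l}
X_k=S(t_k)+\e_k,\\
Y_k=\Psi(X_k,t_k)+V_k,
\end{array}
\right.
\qquad t_k=k/n,\quad k=1,\dots,n.
\end{equation}
Here $\Psi(u,t)\in(-\pi/2,\pi/2]$ is the angle of the line joining $O(t)$ to $u\in\R^2$. The
trajectory noise $(\e_k)$ is i.i.d.\ with unknown law $\mu$. The observation noise $(V_k)$ is
i.i.d.\ with known law and is independent of $(\e_k)$. Only the $Y_k$ are observed. In \cite{GL},
$S$ is parametric, the noise-free bearings are assumed to identify it, and $\mu$ is a nuisance
parameter that is assumed not to bias the bearings.

We ask whether the motion model and the observability assumption are still needed once the
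trajectory noise is present. There is a reason to doubt it, since the same deviations look smaller
from farther away. If $\mu$ is isotropic and supported in a disc of radius less than the range
$R(t)=|S(t)-O(t)|$, then (see (\ref{eq:m1}) below)
\[
\esp\, e^{-2i\Psi(S(t)+\e_1,t)}=e^{-2i\Psi(S(t),t)}\left(1-\frac{\esp|\e_1|^2}{R(t)^2}\right),
\]
which gives $R$ up to a constant factor. Without isotropy this reasoning breaks down. For small
noise with covariance $\Sigma$, the variance of the bearing is close to
$e(t)^T\Sigma e(t)/R(t)^2$, with $e(t)$ the unit normal to the line of sight. Any change of
$\Sigma$ can then be compensated by a change of the function $R$. We prove that the full laws of
the bearings nevertheless separate the range from the shape of the noise.

The closest work in tracking concerns extended targets. Ning et al.\ \cite{ning} use the angle
subtended by a target of unknown size and obtain, for polynomial motions, an observability
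condition of the same form as our Corollary \ref{cor:obs}. They assume that the size is the same
from all directions, which corresponds to the isotropic case above. In \cite{zhang} this assumption
is removed by measuring the attitude and the proportions of a bounding box. For labelled points
seen from unknown positions, the ambiguous configurations are classified in \cite{kahl}, but in
(\ref{eq:model}) no point is seen twice. The problem is also one of tomography, because the density
of a bearing is a weighted fan-beam projection of $\mu$ from an unknown source. Moment conditions
identify unknown angles for parallel beams \cite{basu}, and they are available for fan beams with
sources on a line \cite{clackdoyle}, \cite{konik}. We know of no earlier uniqueness theorem in
which both the planar density and the curve of sources are nonparametric.

In Section \ref{sec:id} we prove identifiability up to scale, see Theorem \ref{theo:main}. The
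proof continues the set of indistinguishable viewpoints to complex positions of the observer and
applies a maximum principle there. Section \ref{sec:est} gives a consistent estimator. In Section
\ref{sec:further} we show that the boundedness of the density cannot be dropped, and we list what
remains open.

\section{Identifiability}
\label{sec:id}

We identify $\R^2$ with $\C$ and put $x(t)=O(t)-S(t)$, so that $\Psi(S(t)+u,t)$ is the argument of
$u-x(t)$ modulo $\pi$. We will use

\begin{assumption}
\label{ass:noise}
$\mu$ is centred and has a bounded density $f$. There is a bounded connected open set $\Omega$ such
that $f=0$ outside $\Omega$ and $f$ is bounded away from $0$ on compact subsets of $\Omega$.
\end{assumption}

Let $K$ be the closed convex hull of $\Omega$. Then $0\in\inte K$, and every line that meets
$\inte K$ meets $\Omega$. The observer has to stay outside the cloud of possible positions and to
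move relative to it:

\begin{assumption}
\label{ass:track}
The function $x$ is continuous and not constant on $[0,1]$, and $x(t)\notin K$ for all $t$.
\end{assumption}

A pair $(S,\mu)$ satisfying both assumptions is called a \emph{configuration}. Two configurations
are \emph{equivalent} if they give the same law to $\Psi(S(t)+\e_1,t)+V_1$ for every $t$. It amounts
to the same to omit $V_1$, since the law of a bounded variable is determined by its characteristic
function near $0$.

For $z=(w,\tilde w)\in\C^2$ and $k\geq1$, define
\[
b(z,u)=\frac{\tilde w-\bar u}{w-u},\qquad m_k(z)=\int b(z,u)^k\,d\mu(u).
\]
The $m_k$ are holomorphic on $\{w\notin K\}$. A point $x$ of the plane is identified with
$(x,\bar x)$, and such points of $\C^2$ are called \emph{real}. We have
$m_k(x(t))=\esp\, e^{-2ik\Psi(S(t)+\e_1,t)}$, so the numbers $m_k(x(t))$ characterize the law of the
bearing at time $t$. Let
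\begin{align*}
D&=\{z:\ |\tilde w-\bar u|<|w-u|\text{ for all }u\in K\},\\
\overline D&=\{z:\ w\notin\inte K,\ |\tilde w-\bar u|\leq|w-u|\text{ for all }u\in K\}.
\end{align*}
The set $D$ is open and is contained in the closed set $\overline D$. By dominated convergence the
$m_k$ are continuous on $\overline D$. We say that $\mu$ is \emph{focal} if one of the following
holds:
\begin{itemize}
\item[(F1)] for some $z\in\overline D$, $m_k(z)=m_1(z)^k$ for all $k\geq1$;
\item[(F2)] for some $\tau\in\C$ with $|\tau|\leq1$, $\int(\tau u-\bar u)^k\,d\mu(u)=0$ for all
$k\geq1$.
\end{itemize}
In words, $\mu$ looks like a point mass from some complex viewpoint, possibly at infinity. Isotropic
laws are focal, but a generic law is not, see Proposition \ref{prop:focal}.

\begin{thm}
\label{theo:main}
Let $(S_1,\mu_1)$ and $(S_2,\mu_2)$ be equivalent configurations. Assume that
\begin{itemize}
\item[(a)] $\Psi(S_1(t),t)=\Psi(S_2(t),t)$ for all $t$, or
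\item[(b)] at least one of $\mu_1$, $\mu_2$ is not focal.
\end{itemize}
Then there is a real constant $\lambda\neq0$ such that $S_2-O=\lambda(S_1-O)$ and $\mu_2$ is the
image of $\mu_1$ under $u\mapsto\lambda u$.
\end{thm}

The constant cannot be removed, since this rescaling leaves every $Y_k$ unchanged. Case (a) says
that any noise satisfying Assumption \ref{ass:noise} destroys all the other classical ambiguities.

The proof occupies Sections \ref{sub:arc} to \ref{sub:general}. An index $j=1,2$ refers to the
configuration, and in case (b) we take $\mu_2$ to be non focal. We use the following standard facts
\cite{chirka}, \cite{grauert}. The common zeros of any family of holomorphic functions form an
analytic set. Each point $P$ of an analytic set has arbitrarily small neighbourhoods in which the
set is a finite union of irreducible analytic sets containing $P$. On an irreducible analytic set,
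the identity theorem, the open mapping theorem for holomorphic functions and the maximum principle
for plurisubharmonic functions hold. A compact analytic set in $\C^N$ is finite. Finally, a non
isolated point of a real analytic set lies on a non constant analytic arc contained in that set
(the curve selection lemma \cite{loja}).

\subsection{Reduction to an analytic arc}
\label{sub:arc}

For $x\notin K$, let $\nu(x)$ be the law of the unit vector $(\e_1-x)/|\e_1-x|$. Its support is the
arc, of length less than $\pi$, of the directions of the rays from $x$ that meet $K$. The ends of
this arc determine two supporting lines of $K$ that cross at $x$. Hence $x\mapsto\nu(x)$ is
injective.

The law of the bearing determines $\nu(x)$ up to the antipodal map. The mean of $\nu(x)$ is nonzero
and continuous in $x$. So, along a continuous path of pairs $(x_1,x_2)$ with equal bearing laws,
$\nu_1(x_1)$ and $\nu_2(x_2)$ are either always equal or always antipodal. Replacing $x_2$ and
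$\mu_2$ by their images under $u\mapsto-u$ preserves all the hypotheses. We may thus assume that
$\nu_1(x_1(t))=\nu_2(x_2(t))$ for all $t$.

A pair of points with $\nu_1(x_1)=\nu_2(x_2)$ is called \emph{matched}. Let
$p_\alpha(u)=\re(e^{-i\alpha}u)$ and $F(\alpha,p)=\mu\{u:p_\alpha(u)\leq p\}$. The function
$F(\alpha,\cdot)$ is strictly increasing on the interval $p_\alpha(K)$, and a matched pair satisfies
\begin{equation}
\label{eq:match}
F_1(\alpha,p_\alpha(x_1))=F_2(\alpha,p_\alpha(x_2))\qquad\text{for all }\alpha\in\R.
\end{equation}
Let $Z$ be the analytic subset of $\{(z_1,z_2)\in\C^4:w_1\notin K_1,\ w_2\notin K_2\}$ defined by
\[
m_{1,k}(z_1)=m_{2,k}(z_2),\quad k\geq1,
\]
together with $\tilde w_1/w_1=\tilde w_2/w_2$ in case (a). The main step is

\begin{prop}
\label{prop:arc}
Let $s\mapsto(\gamma_1(s),\gamma_2(s))$ be a non constant analytic arc of matched pairs contained in
$Z$. Then $\gamma_2=\lambda\gamma_1+v$ for some $\lambda\in\R$ and $v\in\C$.
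\end{prop}

Notice that neither $\gamma_j$ is constant, by the injectivity of $\nu_1$ and $\nu_2$. We also need
the fact that known viewpoints determine the noise. It is a weighted version of the uniqueness
theorem for the divergent beam transform \cite{hamaker}.

\begin{lemma}
\label{lem:known}
If $\nu_1(x)=\nu_2(x)$ for all $x$ on a non constant continuous curve outside $K_1\cup K_2$, then
$\mu_1=\mu_2$. The laws need not be centred.
\end{lemma}

\begin{proof}
For $x$ near a point of the curve, $\nu_1(x)$ and $\nu_2(x)$ are carried by a common open half
circle, so they are determined by the masses they give to half circles. Take a short segment joining
two distinct points of the curve. Every line that meets the segment meets the curve, and therefore
cuts $\mu_1$ and $\mu_2$ in the same proportions. Hence $\nu_1=\nu_2$ on the segment.

Choose coordinates $u=\xi+i\eta$ in which the segment is a real interval. For $r>0$ and $a$ in this
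interval,
\[
\int_{\eta>0}e^{ir(a-\xi)/\eta}\,d(\mu_1-\mu_2)=0.
\]
The integral is holomorphic in $a$ on the upper half plane $\HH$ and continuous up to $\R$, so it
vanishes for all real $a$. The image of $1_{\eta>0}(\mu_1-\mu_2)$ under the injective map
$u\mapsto(1/\eta,\xi/\eta)$ thus has zero Fourier transform. The half plane $\eta<0$ is treated in
the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main} from Proposition \ref{prop:arc}]
The real points of $Z$ form a real analytic set that contains the non constant path
$(x_1(t),x_2(t))$. Curve selection gives a non constant analytic arc in this set through a point of
the path. Its pairs are matched by continuity, so $\gamma_2=\lambda\gamma_1+v$.

Choose $s,s',\alpha$ such that $p_\alpha(\gamma_1(s))$ is interior to $p_\alpha(K_1)$ and differs
from $p_\alpha(\gamma_1(s'))$. Comparing (\ref{eq:match}) at $s$ and $s'$ gives $\lambda>0$. By Lemma
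\ref{lem:known}, applied along $\gamma_2$, the image of $\mu_1$ under $u\mapsto\lambda u+v$ equals
$\mu_2$. Both laws are centred, so $v=0$. Then $\nu_2(\lambda x_1(t))=\nu_1(x_1(t))=\nu_2(x_2(t))$,
and $x_2(t)=\lambda x_1(t)$ by injectivity.
\end{proof}

\subsection{Complex viewpoints}
\label{sub:complex}

Any $z\in\C^2$ can be written $w=x+iy$, $\tilde w=\bar x+i\bar y$ with $x,y\in\C$, and $z$ is real
if and only if $y=0$. To a non real $z$ we attach the oriented line $\ell(z)=x+\R y$. Writing
$\langle\cdot,\cdot\rangle$ for the scalar product of the plane, we have
\[
|w-u|^2-|\tilde w-\bar u|^2=4\langle x-u,iy\rangle .
\]
Thus $|b(z,u)|<1$ exactly when $u$ lies strictly to the right of $\ell(z)$, and $z\in D$ exactly when
all of $K$ does. We extend $p_\alpha$ holomorphically by
\[
p_\alpha(z)=\tfrac12(e^{-i\alpha}w+e^{i\alpha}\tilde w)=p_\alpha(x)+ip_\alpha(y).
\]
For non real $z$, this number is real exactly when $e^{i\alpha}$ is normal to $\ell(z)$. Moreover
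\begin{equation}
\label{eq:factor}
p_\alpha(z)-p_\alpha(u)=\tfrac12e^{-i\alpha}(w-u)\{1+e^{2i\alpha}b(z,u)\}.
\end{equation}

For $z\in\overline D$ there is a unique probability measure on the unit circle with moments $m_k(z)$,
$k\geq1$. Let $\mathsf P(b,\omega)=(1-|b|^2)/|\omega-b|^2$ be the Poisson kernel. With respect to
normalized arc length, this measure has density
\begin{align}
q(z,e^{-2i\beta})&=\pi\int_\R f(x+re^{i\beta})\,|r|\,dr &&\text{if $z=x$ is real,}\label{eq:qreal}\\
q(z,\omega)&=\int \mathsf P(b(z,u),\omega)\,d\mu(u) &&\text{if $z$ is not real.}\label{eq:qcomplex}
\end{align}
The density (\ref{eq:qreal}) is bounded. The density (\ref{eq:qcomplex}) is bounded below by
$\int(1-|b|)/(1+|b|)\,d\mu>0$. If $e^{i\alpha}$ is normal to $\ell(z)$ and $u$ lies to the right of
$\ell(z)$ at distance $d(u)$, then (\ref{eq:factor}) gives
\begin{equation}
\label{eq:poisson}
\mathsf P\big(b(z,u),-e^{-2i\alpha}\big)=\frac{4|y|\,d(u)}{4\,d(u)^2}=\frac{|y|}{d(u)}.
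\end{equation}
So far this subsection only requires a bounded density with compact support.

We shall apply twice the following form of Lindel\"of's maximum principle.

\begin{lemma}
\label{lem:max}
Let $A$ be an analytic subset, without isolated points, of an open set $G\subset\C^N$. Let $h$ be
holomorphic on $G$ and bounded on $A$. Let $(\chi_l)$ be a countable family of bounded holomorphic
functions on $G$ without zeros. Assume that every sequence in $A$ with no accumulation point in $A$
has a subsequence along which $\im h$ or one of the $\chi_l$ tends to $0$. Then $h$ is real on $A$.
\end{lemma}

\begin{proof}
We may assume $|\chi_l|\leq1$. Suppose that $\im h(P)>0$ at some $P\in A$. Choose $\epsilon_l>0$ so
small that the plurisubharmonic function $\psi=\im h+\sum_l\epsilon_l\log|\chi_l|$ is positive at
$P$. By the hypothesis, $A\cap\{\psi\geq\psi(P)\}$ is compact. Hence $\psi$ attains its maximum over
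$A$, and it is constant on an irreducible component through a maximum point. That component is
compact and has positive dimension, which is impossible. The same argument applies to $-h$.
\end{proof}

\subsection{Straight tracks}
\label{sub:straight}

\begin{lemma}
\label{lem:straight}
Proposition \ref{prop:arc} holds if $\gamma_1$ and $\gamma_2$ are contained in parallel lines.
\end{lemma}

\begin{proof}
We use neither the centring nor (a) and (b). After a common rotation and two translations,
$\gamma_j(s)=a_j(s)$ is real. As the pairs are matched, $\mu_1$ and $\mu_2$ give the same mass to the
lower half plane, and we may assume that this mass is positive. Let $\sigma_j$ be $\mu_j$ conditioned
on that half plane, and let $d(u)=-\im u$. The variable
\begin{equation}
\label{eq:cot}
(a_j(s)-\re u)/d(u)
\end{equation}
has a law under $\sigma_j$ that does not depend on $j$. So does $|a_j(s)-u|/d(u)$. Since
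$a_j(s)\notin K_j$, the integrals $\int d^{-1}d\sigma_j$ are therefore both finite or both infinite.
If they are finite, equating the means of (\ref{eq:cot}) gives an affine relation between $a_1$ and
$a_2$. This is a first order consistency condition, as in \cite{clackdoyle}.

Assume that they are infinite. In the rest of this proof, $m_{j,k}(a)$ and $q_j$ are computed for
$\sigma_j$ at $z=(a,a)$, $\im a\geq0$. When $a\in\HH$, the line $\ell(z)$ is the real axis and
$y=\im a$. Let $A$ be the set of non isolated points of
\[
\{(a_1,a_2)\in\HH^2:\ m_{1,k}(a_1)=m_{2,k}(a_2)\text{ for all }k\}.
\]
Since (\ref{eq:cot}) increases with $a_j$, there is $s_0$ with $a_1'(s_0)a_2'(s_0)>0$. The
holomorphic extension of $(a_1(s),a_2(s))$ then maps a small open half disc at $s_0$ into $A$.

At a finite limit point of $A$ outside $\HH^2$, both coordinates are real. Suppose for instance that
$a_1\in\R$ and $a_2\in\HH$. By continuity of the moments, $q_1=q_2$ almost everywhere. Now $q_1$ is
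bounded, whereas Fatou's lemma and (\ref{eq:poisson}) give
\[
\liminf_{\omega\to1}q_2(\omega)\geq\im a_2\int d^{-1}d\sigma_2=\infty.
\]

Next, $1-m_{j,1}(a)=\int2i\,d(u)(a-u)^{-1}d\sigma_j(u)$ is continuous on $\{\im a\geq0\}$. It does not
vanish there, because $|b|\leq1$ and $b\neq1$. With $c_j=\int d\,d\sigma_j>0$, an expansion at infinity
shows that $2i/\{1-m_{j,1}(a)\}-a/c_j$ is bounded on this half plane. Hence $h=a_1/c_1-a_2/c_2$ is
bounded on $A$. Lemma \ref{lem:max}, with the single function $\chi=(a_1+i)^{-1}(a_2+i)^{-1}$, shows
that $h$ is real on $A$. So the holomorphic function $a_1(s)/c_1-a_2(s)/c_2$ is real on a half disc,
and it is constant.
\end{proof}

\subsection{General tracks}
\label{sub:general}

We now prove Proposition \ref{prop:arc}. Consider the analytic function
\[
\Delta(s,s')=\det\big(\gamma_1(s)-\gamma_1(s'),\,\gamma_2(s)-\gamma_2(s')\big).
\]
It is enough to prove that $\Delta\equiv0$. Indeed, assume this. If $\gamma_1$ is straight, then
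$\gamma_2$ lies on a parallel line and Lemma \ref{lem:straight} applies. Otherwise take $s_1,s_2$
with $\gamma_1(s_1)\neq\gamma_1(s_2)$, and choose $\lambda\in\R$ and $v$ such that
$\gamma_2-\lambda\gamma_1-v$ vanishes at $s_1$ and $s_2$. At any $s$ this vector is parallel to both
$\gamma_1(s)-\gamma_1(s_1)$ and $\gamma_1(s)-\gamma_1(s_2)$. It vanishes when these two vectors are
independent, and hence everywhere by analyticity.

From now on we suppose that $\Delta\not\equiv0$ and seek a contradiction. Let $G=D_1\times D_2$, and
let $W$ be the set of non isolated points of $Z\cap G$. The holomorphic extension
$z_j(s)=(\gamma_j(s),\overline{\gamma_j(\bar s)})$ of the arc takes its values in $Z$.

\begin{lemma}
\label{lem:enter}
We have $(z_1(s),z_2(s))\in W$ for all $s$ in a non empty open subset of $\C$.
\end{lemma}

\begin{proof}
Suppose that a line with normal $e^{i\alpha}$ passes through $\gamma_1(s)$ and $\gamma_1(s')$ and
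meets $K_1$. Its parallels through $\gamma_2(s)$ and $\gamma_2(s')$ meet $K_2$, as the pairs are
matched. They coincide by (\ref{eq:match}) and strict monotonicity, so $\Delta(s,s')=0$. The same
holds with the indices exchanged. Thus, for a dense set of $(s,s')$, the line through $\gamma_j(s)$
and $\gamma_j(s')$ misses $K_j$. Consequently no tangent of $\gamma_j$ meets $\inte K_j$.

If $\gamma_j$ is straight, its line misses $K_j$. If not, the tangent misses $K_j$ wherever
$\det(\gamma_j',\gamma_j'')\neq0$. Indeed, if it contained $u\in K_j$, then
$\det(\gamma_j',u-\gamma_j)$ would change sign there, and some nearby tangent would strictly separate
$u$ from $0$. So there is $s_0$ at which $\gamma_1'$ and $\gamma_2'$ are nonzero and both tangents
miss their $K_j$.

The mean direction $\int\arg(u-\gamma_j(s))\,d\mu_j(u)$ has the same derivative for $j=1,2$, namely
\[
\int\frac{\det(\gamma_j',u-\gamma_j)}{|u-\gamma_j|^2}\,d\mu_j(u).
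\]
Hence $K_1$ and $K_2$ lie on the same side of their oriented tangents at $s_0$. Reversing $s$ if
necessary, they lie on the right. As $\delta\downarrow0$, the oriented line $\ell(z_j(s_0+i\delta))$
tends to the tangent. So $z_j(s_0+i\delta)\in D_j$ for small $\delta>0$, and $G$ is open.
\end{proof}

We next introduce a holomorphic version of the ratio of the two ranges. With $\Log$ the principal
logarithm, put, for $w\notin K$ and $p\in\C\setminus p_\alpha(K)$,
\[
\phi(w)=w\exp\int\Log\Big(1-\frac uw\Big)d\mu(u),\qquad
\Phi(\alpha,p)=\exp\int\Log\big(p-p_\alpha(u)\big)\,d\mu(u).
\]
The function $\phi$ is holomorphic and has no zero, since $K$ is convex and contains $0$. As $f$ is
bounded, $|\phi(w)/w|$ is bounded above and away from $0$. The function $\Phi$ has no zero, is
holomorphic in $p$ and is real analytic in $(\alpha,p)$; the cut of $\Log$ plays no role because $\mu$
has mass one. It is real only when $p$ is real. By dominated convergence, for real $p_0$,
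\begin{equation}
\label{eq:jump}
\arg\Phi(\alpha,p)\longrightarrow\pm\pi\{1-F(\alpha_0,p_0)\}
\quad\text{as }(\alpha,p)\to(\alpha_0,p_0)\text{ with }\pm\im p>0.
\end{equation}
For $z\in D$, (\ref{eq:factor}) shows that $p_\alpha(z)\notin p_\alpha(K)$ and that
\[
\Phi(\alpha,p_\alpha(z))=\tfrac12e^{-i\alpha}\phi(w)
\exp\Big\{-\sum_{k\geq1}\frac{(-e^{2i\alpha})^k}{k}\,m_k(z)\Big\}.
\]
Setting $\rho=\phi_1(w_1)/\phi_2(w_2)$, we obtain on $Z\cap G$ the identity
\begin{equation}
\label{eq:key}
\Phi_1(\alpha,p_\alpha(z_1))=\rho\;\Phi_2(\alpha,p_\alpha(z_2))\qquad\text{for all }\alpha\in\R.
\end{equation}
The next two lemmas check the hypotheses of Lemma \ref{lem:max} for $\rho$.

\begin{lemma}
\label{lem:bounded}
$\rho$ is bounded on $W$.
\end{lemma}

\begin{proof}
For $z\in\overline D$ let $\tau=\tilde w/w=b(z,0)$, so that $|\tau|\leq1$. Since $\mu$ is centred,
\begin{equation}
\label{eq:m1}
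b(z,u)=\tau+\frac{\tau u-\bar u}{w-u},\qquad
m_1(z)=\tau+\frac1w\int\frac{(\tau u-\bar u)\,u}{w-u}\,d\mu(u).
\end{equation}
Let $\kappa_k=\int(b-m_1)^kd\mu$, a polynomial in $m_1,\dots,m_k$. If $w\to\infty$ and
$\tau\to\tau_*$, then
\begin{equation}
\label{eq:infinity}
w^2(m_1-\tau)\to\tau_*\!\int u^2d\mu-\int|u|^2d\mu,\qquad
w^k\kappa_k\to\int(\tau_*u-\bar u)^kd\mu .
\end{equation}
The first limit is nonzero because $\mu$ is not carried by a line.

Suppose that $\rho$ is unbounded. Then $w_1/w_2\to\infty$ along a sequence in $W$, and we may assume
that $\tau_1$ and $\tau_2$ converge. As $|w_2|$ is bounded below, $w_1\to\infty$. The $m_k$ and
$\kappa_k$ are common to both configurations, and $\kappa_k=O(|w_1|^{-k})$. In case (a) we also have
$\tau_1=\tau_2$.

If $w_2\to\infty$, then $w_2^k\kappa_k\to0$, so $\mu_2$ satisfies (F2). This is excluded in case (b).
In case (a), the first limit in (\ref{eq:infinity}) shows that $(w_1/w_2)^2$ has a finite limit,
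which is also a contradiction.

Otherwise, along a subsequence, $z_2$ tends to some $z\in\overline D_2$ at which all the $\kappa_k$
vanish. Then $\mu_2$ satisfies (F1), which settles case (b). In case (a) we have in addition
$m_1-\tau_2\to0$, so that
\begin{equation}
\label{eq:meanvalue}
\int b(z,u)^k\,d\mu_2(u)=b(z,0)^k,\qquad k\geq1.
\end{equation}
If $z$ is real, then $|b|=1$, and $k=1$ forces $\mu_2$ to be carried by a line. If $z$ is not real,
(\ref{eq:meanvalue}) gives $\int \mathsf P(rb(z,u),\omega)\,d\mu_2(u)=\mathsf P(rb(z,0),\omega)$ for
$0<r<1$. Let $r\uparrow1$, and let $d$ be the distance to $\ell(z)$, which is affine on $K_2$. By
Fatou's lemma and (\ref{eq:poisson}),
\[
\int\frac{d\mu_2(u)}{d(u)}\leq\frac1{d(0)}=\frac1{\int d(u)\,d\mu_2(u)} .
\]
This contradicts the strict Jensen inequality.
\end{proof}

Call \emph{edge} of $K_j$ a maximal closed segment of positive length contained in its boundary.
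There are at most countably many edges.

\begin{lemma}
\label{lem:boundary}
Let a sequence in $W$ converge to $P=(z_1,z_2)\in\C^4\setminus G$. If neither $z_j$ is a real point
of an edge of $K_j$, then $\im\rho\to0$ along the sequence.
\end{lemma}

\begin{proof}
It is enough to find $\alpha$ such that, for $j=1,2$, the number $p_\alpha(z_j)$ is real and not
interior to $p_\alpha(K_j)$. Indeed, by (\ref{eq:jump}), the arguments of $\Phi_1$ and $\Phi_2$ in
(\ref{eq:key}) then tend to $0$ modulo $\pi$, and $\rho$ is bounded.

By continuity of the moments, $q_1(z_1,\cdot)=q_2(z_2,\cdot)$ almost everywhere. Suppose first that
one of the points, say $z_1$, is real. As it is not on an edge, some line through $z_1$ meets $K_1$ at
most at $z_1$. Since $f_1$ is bounded, the density (\ref{eq:qreal}) tends to $0$ as $\beta$ tends to
the direction of this line. Hence $z_2$ is real too, because (\ref{eq:qcomplex}) is bounded below. The
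parallel line through $z_2$ misses $\Omega_2$, since otherwise $q_2$ would be bounded below near that
direction. So it misses $\inte K_2$, and we take $e^{i\alpha}$ normal to the two lines.

Suppose now that neither point is real. Then $w_j\notin K_j$, so $P\in Z$. Each line $\ell(z_j)$
misses $\inte K_j$, and we only have to prove that the two lines are parallel. Assume that they are
not. As $P\notin G$, one of them touches its convex set, say $\ell(z_1)$. Let $e^{i\alpha_0}$ be
normal to $\ell(z_1)$. Then $p_{\alpha_0}(z_1)$ is an endpoint of $p_{\alpha_0}(K_1)$, while
$p_{\alpha_0}(z_2)\notin\R$. Choose $\delta\in(0,\pi/4)$ and a neighbourhood of $P$ on which
\[
p_\alpha(z_2)\notin\R\ \text{ for }|\alpha-\alpha_0|\leq2\delta,\qquad
p_\alpha(z_1)\notin\R\ \text{ for }\delta\leq|\alpha-\alpha_0|\leq2\delta .
\]
After shrinking this neighbourhood, $Z$ has in it an irreducible component $Z'$ that contains $P$ and
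meets $G$. By the identity theorem, (\ref{eq:key}) holds on all of $Z'$ for
$\delta\leq|\alpha-\alpha_0|\leq2\delta$.

The function $p_{\alpha_0}(z_1)$ is not constant on $Z'$, because it avoids $p_{\alpha_0}(K_1)$ on
$G$. By the open mapping theorem, it takes at some $P'\in Z'$ a real value $p'$ interior to
$p_{\alpha_0}(K_1)$. At $P'$, $\im p_\alpha(z_1)$ is a nonzero multiple of $\sin(\alpha-\alpha_0)$. By
analyticity in $\alpha$, (\ref{eq:key}) therefore holds at $P'$ for $0<|\alpha-\alpha_0|\leq2\delta$.
Its right side is continuous and nonzero at $\alpha_0$. By (\ref{eq:jump}), the argument of its left
side has the two one-sided limits $\pm\pi\{1-F_1(\alpha_0,p')\}$. These differ modulo $2\pi$, since
$0<F_1(\alpha_0,p')<1$. This is a contradiction.
\end{proof}

\begin{proof}[End of the proof of Proposition \ref{prop:arc}]
Apply Lemma \ref{lem:max} to $h=\rho$ on $W$. As functions $\chi_l$ take $1/(w_1w_2)$ and, for each
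edge of $K_j$, contained in a line $\{p_\alpha=c\}$, the function $(p_\alpha(z_j)-c)/w_j$. They are
bounded and have no zero on $G$. Since $|\tilde w_j|<|w_j|$ on $G$, the first one tends to $0$ at
infinity. The others tend to $0$ at the limit points left out by Lemma \ref{lem:boundary}. Hence
$\rho$ is real on $W$.

At a point of $W$, take $e^{i\alpha}$ normal to $\ell(z_1)$ in (\ref{eq:key}). Then $\Phi_1$ is real,
so $\Phi_2$ is real, and so is $p_\alpha(z_2)$. Thus $\ell(z_1)$ and $\ell(z_2)$ are parallel. The
holomorphic extension of $\Delta$ satisfies $\Delta(s,\bar s)=-4\det(y_1(s),y_2(s))$. By Lemma
\ref{lem:enter}, it vanishes at $(s,\bar s)$ for an open set of $s\in\C$. This forces $\Delta\equiv0$,
the desired contradiction.
\end{proof}

\subsection{Focal laws}

\begin{prop}
\label{prop:focal}
If $\Omega$ is the interior of a convex polygon $K$ and $f$ is positive and $C^1$ on $K$, then $\mu$
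is not focal. Among the laws that satisfy Assumption \ref{ass:noise} and are supported in a given open
disc, the non focal ones form an open dense set for the total variation distance.
\end{prop}

\begin{proof}
Consider the polygonal case, and suppose first that (F1) holds at a real $z$. Then $q(z,\cdot)$ is a
Poisson kernel, so it is smooth and positive. Positivity forces $z$ to be interior to an edge. Then
(\ref{eq:qreal}) reads $\pi\int_0^{R(\beta)}f(z+re^{i\beta})r\,dr$, where $R(\beta)$ is the length of
the chord. This is not differentiable in the direction of a vertex off that edge, a contradiction.

In (F2), the case $|\tau|=1$ is excluded by $k=2$. If (F2) holds with $|\tau|<1$, let
$T(u)=\tau u-\bar u$. If (F1) holds at a non real $z$, use a similarity of the plane to assume that
$z=(i,i)$. Then $b=(T-i)/(T+i)$ with $T(u)=(\re u-i)/\im u$, and $T(\Omega)\subset\HH$. In both cases
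$T$ is a real projective map that is finite at some vertex $v$ of $K$, and there is $a\in\C$ such that
\[
C(\zeta):=\int\frac{d\mu(u)}{\zeta-T(u)}=\frac1{\zeta-a}.
\]
This holds for large $\zeta$ in the first case and for $\im\zeta<0$ in the second, by expanding in
powers of $T$ or of $b$. It extends to the complement of the closure of $T(\Omega)$, which is
connected because $T(\Omega)$ is convex with a corner.

Near $T(v)$ the image density is positive and Lipschitz on a sector
$\vartheta_1\leq\vartheta\leq\vartheta_2$ with $0<\vartheta_2-\vartheta_1<\pi$. So $C$ is bounded near
$T(v)$. Hence $a\neq T(v)$, and $C'$ is bounded there too. But polar coordinates show that, along the
outer bisector, $C'(\zeta)$ is equivalent to a nonzero multiple of
$\log|\zeta-T(v)|\int_{\vartheta_1}^{\vartheta_2}e^{-2i\vartheta}d\vartheta$, which is unbounded. This
proves the first claim. Density follows by approximating $f$ in $L^1$ by a smooth positive density on
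a polygon, and recentring.

For openness, let focal laws $\mu_n$ converge to $\mu$. Condition (F2) passes to the limit. Assume
(F1) at points $z_n$, so that all the $\kappa_k$ vanish there. If $(z_n)$ is unbounded, the second
limit in (\ref{eq:infinity}) remains valid along a subsequence, and it gives (F2) for $\mu$. Otherwise
we may assume $z_n\to z$. Every compact subset of $\inte K$ is eventually in $\inte K_n$. Hence
$z\in\overline D$, and (F1) passes to the limit by dominated convergence.
\end{proof}

\subsection{Application to BOT}
\label{sub:bot}

Let ${\cal P}$ be a set of configurations containing the true one $(S^*,\mu^*)$.

\begin{assumption}
\label{ass:class}
One of the following holds:
\begin{itemize}
\item[(i)] for every configuration in ${\cal P}$ and every $t$,
$\esp\,\Psi(S(t)+\e_1,t)=\Psi(S(t),t)$;
\item[(ii)] for every configuration in ${\cal P}$, $\e_1$ and $-\e_1$ have the same law;
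\item[(iii)] $\mu^*$ is not focal.
\end{itemize}
\end{assumption}

Condition (i) is Assumption 3 of \cite{GL}. Condition (ii) allows elliptical noise of unknown shape.
Condition (iii) places no restriction on the competing configurations.

\begin{cor}
\label{cor:obs}
Let the trajectories of ${\cal P}$ belong to a real affine space ${\cal S}$ of continuous paths, of
any dimension. If $O\notin{\cal S}$ and Assumption \ref{ass:class} holds, no other configuration in
${\cal P}$ is equivalent to $(S^*,\mu^*)$. If $O\in{\cal S}$, all the rescalings of $(S^*,\mu^*)$ are
equivalent to it and have their trajectory in ${\cal S}$.
\end{cor}

\begin{proof}
Under (i), the noise-free bearing is the mean of the bearing. Under (ii), it is the direction of the
only line through $x(t)$ that cuts $\mu$ into equal masses, and this is determined by the law of the
bearing. In both cases equivalent configurations satisfy (a), while (iii) gives (b). So a
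configuration equivalent to the true one has $S-O=\lambda(S^*-O)$, with the noise rescaled by
$\lambda$. If $\lambda\neq1$, then $O=(S-\lambda S^*)/(1-\lambda)\in{\cal S}$. The last statement is
immediate.
\end{proof}

The observer thus only has to do something that the target cannot do. Let ${\cal S}$ be the space of
uniform linear motions. For noise-free bearings, $O\notin{\cal S}$ is not sufficient \cite{nardone}:
an observer $O=S_1+c(t)(S_2-S_1)$ cannot tell $S_1$ from $S_2$, whatever the negative function $c$.
With trajectory noise every manoeuvre is sufficient, even one along the line of sight.

Now let ${\cal S}=C^2([0,1],\R^2)$, and let the observer pass once from a straight leg to a circular
turn, so that its acceleration jumps. Noise-free bearings do not determine the range on any interval
where $O$ is smooth. With trajectory noise, this single turn determines the whole trajectory.

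\section{Estimation}
\label{sec:est}

Put $g_l=\esp\,e^{-2ilV_1}$, and write $m_l(S,\mu,t)$ for $m_l(O(t)-S(t))$ computed with $\mu$.

\begin{assumption}
\label{ass:compact}
We have $g_l\neq0$ for all $l\geq1$. The set ${\cal P}$ is compact for the uniform convergence of $S$
and the weak convergence of $\mu$. Its trajectories lie in an affine space that does not contain $O$.
\end{assumption}

Let $(\widehat S_n,\widehat\mu_n)$ be any minimizer over ${\cal P}$ of
\[
M_n(S,\mu)=\frac1n\sum_{k=1}^n\sum_{l\geq1}2^{-l}\big|e^{-2ilY_k}-g_l\,m_l(S,\mu,t_k)\big|^2 .
\]

\subsection{Consistency}

\begin{thm}
\label{theo:cons}
Under Assumptions \ref{ass:noise} to \ref{ass:compact}, $\sup_t|\widehat S_n(t)-S^*(t)|\to0$ and
$\widehat\mu_n\to\mu^*$ weakly, in probability.
\end{thm}

\begin{proof}
For real $x$, the function $b(x,u)$ has modulus one and is continuous off $\{u=x\}$. So $m_l$ is
uniformly continuous on the compact set ${\cal P}\times[0,1]$, and the $M_n$ have a common
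deterministic modulus of continuity. Each $M_n(S,\mu)$ is an average of independent variables bounded
by $4$, and its expectation is a Riemann sum of a continuous function. Hence $M_n$ converges uniformly
in probability to a continuous function $M$. Since $\esp\,e^{-2ilY_k}=g_l\,m_l(S^*,\mu^*,t_k)$,
\[
M(S,\mu)-M(S^*,\mu^*)=\sum_{l\geq1}2^{-l}|g_l|^2\int_0^1\big|m_l(S,\mu,t)-m_l(S^*,\mu^*,t)\big|^2dt .
\]
This vanishes only at configurations equivalent to $(S^*,\mu^*)$, that is, by Corollary \ref{cor:obs},
only at $(S^*,\mu^*)$. By compactness the minimum is well separated, and Theorem 5.7 of \cite{vdv}
applies.
\end{proof}

\subsection{Application to BOT}

Take Gaussian observation noise and the observer with one turn of Section \ref{sub:bot}. Fix positive
constants $L$, $c$, $C$ and $r_0<R_{\min}$. Let $S$ range over the paths such that $S$, $S'$, $S''$
and the Lipschitz constant of $S''$ are bounded by $L$, and $|S(t)-O(t)|\geq R_{\min}$ for all $t$. Let
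$\mu$ range over the symmetric laws with $c1_K\leq f\leq C1_K$ for some compact convex
$K\subset\{|u|\leq r_0\}$. These two sets are compact, by the Arzel\`a--Ascoli and Blaschke selection
theorems. Theorem \ref{theo:cons} then shows that the trajectory is estimated uniformly consistently,
with neither a parametric motion model nor isotropy.

\section{Further considerations}
\label{sec:further}

The boundedness of the density is more than a technical convenience.

\begin{prop}
Theorem \ref{theo:main}(a) is false if unbounded densities are allowed in Assumption
\ref{ass:noise}, even for symmetric laws with convex support.
\end{prop}

\begin{proof}
Let $U$ and $U'$ be independent and uniform on $(0,2\pi)$ and $(-1,1)$. For $c>0$, the vector
$(\cos U,\,cU'\sin^2U)$ is symmetric and has density $(2\pi c)^{-1}(1-\xi^2)^{-3/2}$ on the convex set
$\{|\eta|<c(1-\xi^2)\}$. Look at it from the point $a(r)=(r+1/r)/2$ of the real axis, $0<r<1$. Since
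$a(r)-\cos U=|e^{iU}-r|^2/(2r)$, the tangent of the bearing is
\[
\frac{cU'\sin^2U}{\cos U-a(r)}=-2cr\,U'\sin^2B,\qquad B=\arg(e^{iU}-r).
\]
It is classical that $B$ is uniform modulo $\pi$. Indeed, $e^{2iB}$ is the value at $e^{iU}$ of
$\zeta(\zeta-r)/(1-r\zeta)$, so all its moments vanish by the mean value property. The law of the
bearing thus depends only on the product $cr$.

Let $r:[0,1]\to(0,1/2)$ be continuous and not constant. The choices $c_1=2$, $x_1(t)=a(r(t))$ and
$c_2=1$, $x_2(t)=a(2r(t))$ give the same laws and the same noise-free bearings. However,
$x_2/x_1=(1+4r^2)/(2+2r^2)$ is not constant.
\end{proof}

Theorem \ref{theo:main} involves only the marginal law of each observation. It therefore applies
unchanged to stationary dependent trajectory noise, as considered in Section 4 of \cite{GL}.

Three questions are not settled here. We do not know whether Theorem \ref{theo:main} holds when both
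(a) and (b) fail, that is, for two focal laws with different noise-free bearings. The proof does not
cover noise with unbounded support, because it keeps the observer outside $K$. Finally, it gives no
modulus of stability, so the rate of convergence in Theorem \ref{theo:cons} remains to be found.

\end{document}
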